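# Exact Error Asymptotics for Importance Sampling with Non-Defensive Kernel Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel density estimator (KDE) built from $N$ auxiliary draws with bandwidth $h$ is a natural importance sampling proposal. We ask how many importance samples such a proposal can support when no defensive component is added.

For the Gaussian kernel and targets with regular tails, we determine the mean absolute error, with its constant, and the limit law of the estimator for every importance sampling size $n$ polynomial in $N$. There is a sharp critical size $n_c$, equal to $(Nh^d)^{2+o(1)}$ for light-tailed targets. Below $n_c$ the method is as accurate as direct sampling. Above $n_c$ the estimator, although exactly unbiased, concentrates around a wrong value, and the coverage of the usual confidence interval tends to zero unless the tails of the integrand cancel. The failure is at first invisible: for a further factor $\log^2N$ in $n$, the fluctuations stay Gaussian and the sample variance stays consistent. After that the fluctuations are $1$-stable. The order of the error is the same for stationary Markov chain input with a spectral gap. We also show that isolated auxiliary points detect and correct the failure. Finally, at the classical bandwidth, a Student kernel needs no defense if it has fewer than $d+8$ degrees of freedom, while its variance diverges with $N$ if it has more.

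**Keywords.** Importance sampling • kernel density estimation • missing mass • stable laws • Good–Turing estimator • Markov chain Monte Carlo

**2020 Mathematics Subject Classification.** 65C05 • 62G07 • 60F05 • 65C40

## 1. Introduction

Many problems in Bayesian computation reduce to evaluating $\mathcal I(f)=\int fp$, where $p>0$ is the density of a probability measure $P$ on $\mathbb R^d$. Suppose that auxiliary draws $Z_1,\dots,Z_N$ from $P$ are available. One can then form the KDE
$$
\hat q(x)=\frac1{Nh^d}\sum_{k=1}^NK\Big(\frac{x-Z_k}{h}\Big),
$$
draw $X_1,\dots,X_n$ independently from $\hat q$, and compute the unbiased importance sampling (IS) estimator
$$
\mathcal I_n(f)=\frac1n\sum_{i=1}^n\hat\rho(X_i)f(X_i),\qquad \hat\rho=p/\hat q .
$$

Aeckerle-Willems, Klebanov and Weissmann (2026), cited below as AKW, analyze this procedure jointly in $(N,n)$. For $h\asymp N^{-1/(d+4)}$, their Theorem 6.1 gives
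$$
\mathbb E|\mathcal I_n(f)-\mathcal I(f)|=\mathcal O\big(n^{-1/2}+N^{-1/(d+4)}\big).\tag{1.1}
$$
Their Proposition 4.4 shows that some second term is needed, through a lower bound of order $2^{-N}$ for a target that changes with $n$. Since (1.1) guarantees the Monte Carlo rate only for $n\lesssim N^{2/(d+4)}$, they recommend mixing $\hat q$ with a fixed heavy-tailed density.

We fix the target and ask what actually happens without such a defense. *Up to which $n$ does the pure KDE work, how does it fail, and would the user notice?*

The variance cannot answer this, because it is typically infinite for the Gaussian kernel. The answer is geometric. Among $n$ draws from Gaussian kernels, none lands much farther than $h\sqrt{2\log n}$ from its center. Where $p$ is well below $1/(Nh^d)$, the auxiliary points are farther apart than this, and the mass between them is not visited. This missing mass governs the error, and the smoothing bias of $\hat q$ plays no role at first order.

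**Contributions.**

**(C1) Exact error and limit laws.** For the Gaussian kernel and i.i.d. input, Theorem 5.1 gives the mean absolute error and the limit law in terms of an explicit missing mass $M$. For light-tailed targets, the true second term in (1.1) is $N^{-4/(d+4)+o(1)}$. The Monte Carlo rate therefore holds up to $n=N^{8/(d+4)+o(1)}$ and no further. Theorem 5.4 treats Markov chain input.

**(C2) Undetected failure of confidence intervals.** Corollary 5.2 identifies a range of $n$ in which the sample variance converges to its ideal value while the coverage tends to zero.

**(C3) Two remedies without a defensive density.** Isolated auxiliary points estimate $M$ before any importance sample is drawn, and they yield a corrected estimator (Theorem 6.1). For Student kernels, Theorem 6.2 finds the critical number of degrees of freedom.

**Outline.** Section 2 discusses earlier work, and Section 3 states the assumptions. Section 4 determines the tail of the importance weights, from which Section 5 derives the main results. Section 6 presents the remedies, and Section 7 works out examples.

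## 2. Related Work

Nonparametric proposals were studied by West (1993), Givens and Raftery (1996), Zhang (1996) and Neddermeyer (2009). Recent work controls their tails with the defensive mixtures of Hesterberg (1995) and Owen and Zhou (2000); see Delyon and Portier (2021) and Beh and Morio (2026). For the pure KDE on $\mathbb R^d$, the two bounds of AKW quoted above are the best that we know of. Their upper bound covers every $f\in L^2(P)$. We require regular tails of $p$ and $f$, but no second derivatives.

For general proposals, Chatterjee and Diaconis (2018) use truncation of the weights to locate the sample size at which IS becomes accurate. They also point out that the sample variance can be misleading. Beh et al. (2026) characterize consistency, and Vehtari et al. (2024) develop diagnostics for Pareto-tailed weights. In our setting consistency always holds, and the question concerns the scale $n^{-1/2}$. The observation that an integrable sample mean can fall short of its expectation by more than its fluctuations goes back to Feller (1945). We show that KDE weights are of this kind.

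The interaction between the tails of the kernel and those of the target was analyzed by Hall (1987) for the Kullback–Leibler loss. Biroli and Mézard (2024) describe a high-dimensional regime in which a KDE is dominated by its nearest data points. Here the same effect occurs in the tails, in fixed dimension.

The missing mass and its leave-one-out estimator are due to Good (1953), and its analysis under regular variation goes back to Karlin (1967). Maurer (2022) treats metric spaces and proves mean squared error bounds of order $1/N$. Theorem 6.1 uses this estimator and a similar packing argument, localized to the tails to gain a polynomial factor. Dividing an integral between two samplers is an idea from multiple importance sampling (Veach and Guibas, 1995).

## 3. Setup and Notation

Limits are taken as $N\to\infty$, and inequalities are meant for large $N$. The constants $c,C>0$ may change from line to line and do not depend on $N$ or $x$. We write $B(x,r)$ for a closed ball, $\omega$ for the volume of the unit ball, and
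$$
L=\log N,\qquad \lambda=Nh^d,\qquad \mathcal F=\sigma(Z_1,\dots,Z_N),\qquad \sigma^2=\operatorname{Var}_P[f].
$$
For a function $g$, define
$$
\mu_g(t)=\int g\,p\,e^{-tp},\qquad \mu=\mu_{|f|}.
$$
Thus $\mu_g(N\omega r^d)$ approximates the expected integral of $gp$ over the points that are farther than $r$ from all $Z_k$.

**Assumption 3.1 (Sample sizes and bandwidth).** The sequences $h=h_N$ and $n=n_N$ are deterministic. For some $\epsilon>0$, they satisfy $h\le N^{-\epsilon}$, $\lambda\ge N^\epsilon$ and $N^\epsilon\le n\le N^{1/\epsilon}$.

**Assumption 3.2 (Target and integrand).** There are $\ell\ge0$, $\alpha\in(0,1]$ and $\beta\in[-1,1]$ such that:

1. $p$ is bounded, $\log p$ is locally Lipschitz, and $\|\nabla\log p\|\le C(1+|\log p|)$ almost everywhere;
2. $|f|\le C(1+|\log p|)^\ell$;
3. $\mu$ is regularly varying at infinity with index $-\alpha$, and, as $t\to\infty$,
$$
\mu_f(t)/\mu(t)\to\beta,\qquad \mu_1(t)=\mathcal O\big((\log t)^\ell\mu(t)\big).
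$$

Gaussian and Laplace targets with polynomial integrands satisfy this with $\alpha=1$, and Student targets give $\alpha<1$ (Section 7). If $f\ge0$, then $\beta=1$. We put $\beta_\pm=(1\pm\beta)/2$.

**Assumption 3.3 (Auxiliary sample).** Each $Z_k$ has law $P$. For all measurable $g:\mathbb R^d\to[0,1]$ and $\delta\in(0,1]$,
$$
\mathbb P\Big(\Big|\sum_kg(Z_k)-N\mathbb E_P[g]\Big|\ge\delta N\mathbb E_P[g]\Big)\le2e^{-c\delta^2N\mathbb E_P[g]}.\tag{3.1}
$$

For i.i.d. input, (3.1) is the Chernoff bound. For stationary chains with a spectral gap or pseudo spectral gap, it follows from the Bernstein inequalities of Paulin (2015, Section 3.2).

We call a sequence $u=u_N>1$ *polynomial* if $\log u\asymp L$. For such a sequence, set
$$
t(u)=\omega\lambda(2\log u)^{d/2},\qquad M(u)=\mu(t(u)),\qquad \gamma(u)=\frac{\alpha d}{2\log u}M(u).
$$
The main results are expressed through
$$
u_*=\max\{\sqrt n,\ n\mu(\lambda)\},\qquad M=M(u_*),\qquad \gamma=\gamma(u_*),\qquad n_c=\mu(\lambda L^{d/2})^{-2}.
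$$
We use the uniform convergence theorem, Potter's bounds and Karamata's Tauberian theorem (Bingham et al., 1987, Theorems 1.5.2, 1.5.6 and 1.7.1′). The first of these shows that, for every polynomial $u$,
$$
M(u)\asymp M\asymp n_c^{-1/2}=\lambda^{-\alpha+o(1)},\qquad \gamma(u)\asymp\gamma\asymp M/L .
$$
It also shows that $M(u)\sim M$ and $\gamma(u)\sim\gamma$ if $\log u\sim\log u_*$. Since $\lambda^\alpha\le Nh^d\le N^{1-\epsilon}$,
$$
N^{-1}=o(\gamma),\qquad N^{-1}\lambda^{-\alpha+o(1)}=o(\gamma^2).\tag{3.2}
$$

## 4. Tail behavior of KDE importance weights

Write $Y=f\hat\rho$ and $Y_i=Y(X_i)$. The part of the integral carried by summands larger than $u$ is described by
$$
\hat T_\pm(u)=\int f_\pm\,p\,\mathbf 1\{|Y|>u\}=\mathbb E\big[|Y_1|\mathbf 1\{\pm Y_1>u\}\mid\mathcal F\big].
$$
Let $\hat T=\hat T_++\hat T_-$, $T_\pm=\mathbb E\hat T_\pm$ and $T=\mathbb E\hat T$. Assumptions 3.1–3.3 are in force in this section. The first three statements are proved in Appendix A.

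**Lemma 4.1 (Basic estimates).** *Let $K$ be a bounded probability density that is bounded away from zero on the unit ball, and put $A=5/\alpha$.*

*(a) As $y\to0$, for every fixed $j\ge0$,*
$$
\int_{p\le y}(1+|\log p|)^jp\le y^{\alpha+o(1)},\qquad \int_{p\le y}|f|p\sim\frac{\mu(1/y)}{\Gamma(1+\alpha)} .
$$
*In particular, $f\in L^2(P)$.*

*(b) If $p(x)\ge N^{-A}$ and $\|z-x\|\le L^{-2}$, then $p(z)=p(x)\big(1+\mathcal O(L\|z-x\|)\big)$.*

*(c) For each $x$, $\hat\rho(x)\to1$ in probability. There is $C_0\ge2$ such that $\mathbb P(\hat\rho(x)>C_0)\le2e^{-c\lambda p(x)}$ for all $x$.*

*(d) Let the $Z_k$ be i.i.d., and let $\mathcal S=\{N^{-A}\le p\le L^2/\lambda\}$. Suppose that moving one $Z_k$ changes a statistic $\Phi$ by at most $N^{-1+o(1)}$. Suppose also that $\Phi$ is unchanged unless the old or the new position is within $hL$ of $\mathcal S$. Then $\operatorname{Var}[\Phi]\le N^{-1}\lambda^{-\alpha+o(1)}$.*

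For the Gaussian kernel, large weights come from a narrow range of values of $p$.

**Lemma 4.2 (Localization).** *Let $K$ be the standard Gaussian density and let $u$ be polynomial. Put $\tau(x)=t(u)p(x)$, $a=\ell+4/\alpha$ and*
$$
\mathcal C=\{L^{-a}\le\tau\le L^{1/4},\ |f|\ge L^{-a}\}.
$$

*(a) For all $x$, $\mathbb P(|Y(x)|>u)\le2e^{-c\tau(x)}+N^{-2}$.*

*(b) For every fixed $c'>0$, $\int_{\mathbb R^d\setminus\mathcal C}|f|p\,e^{-c'\tau}=o(\gamma)$.*

The next proposition is the key step. It shows that a mass of order $M$ lies above every polynomial level, and that each doubling of the level removes only a fraction of order $1/L$ of it.

**Proposition 4.3 (Tail of the weights).** *Let $K$ be the standard Gaussian density, let the $Z_k$ be i.i.d., let $u$ be polynomial, and fix $\kappa>1$. Then, with all error terms in $L^1(\mathbb P)$:*

*(a) $\hat T_\pm(u)=\beta_\pm M(u)+o(M)$;*

*(b) $\hat T_\pm(u)-\hat T_\pm(\kappa u)=\beta_\pm\gamma(u)\log\kappa+o(\gamma)$;*

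*(c) $\hat T_\pm(u)=T_\pm(u)+o(\gamma)$.*

Given a level $u$, we split the truncated summands into
$$
Y_i^0=Y_i\mathbf 1\{|Y_i|\le u,\ \hat\rho(X_i)\le C_0\},\qquad Y_i^1=Y_i\mathbf 1\{|Y_i|\le u,\ \hat\rho(X_i)>C_0\}.
$$

**Lemma 4.4 (Truncated moments).** *In the setting of Proposition 4.3, fix $\eta>0$ and let $N^\eta\le u\le N^{1/\eta}$. Then, with $C$ independent of $u$:*

*(a) $\mathbb P(|Y_1|>u)\le C\gamma/u$;*

*(b) $\mathbb E[(Y_1^1)^2]\le o(1)+Cu\gamma$;*

*(c) $\mathbb E[(Y_1^0)^j\mid\mathcal F]\to\mathbb E_P[f^j]$ in $L^1$ for $j=1,2$, and, for all $s\ge0$,*
$$
\mathbb E\big[(Y_1^0)^2\mathbf 1\{|Y_1^0|>s\}\mid\mathcal F\big]\le C_0\int_{C_0|f|>s}f^2p .
$$

**Proof.** Proposition 4.3 holds along every polynomial sequence. Hence $T(v)\le CM$ and $T(v)-T(2v)\le C\gamma$ hold uniformly for $v$ between two fixed positive powers of $N$.

For (a), choose $J$ with $2^J\asymp N$. Then
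$$
\mathbb P(|Y_1|>u)\le\sum_{j<J}\frac{T(2^ju)-T(2^{j+1}u)}{2^ju}+\frac{T(2^Ju)}{2^Ju}\le\frac{C\gamma}u .
$$

For (b), let $u_0=N^{\alpha\epsilon/2}$. Lemma 4.1(c) gives
$$
\mathbb E\big[Y_1^2\mathbf 1\{|Y_1|\le u_0,\ \hat\rho(X_1)>C_0\}\big]\le u_0\int|f|p\,\mathbb P(\hat\rho>C_0)\le2u_0\mu(c\lambda)\to0.\tag{4.1}
$$
The range $u_0<|Y_1|\le u$ contributes at most the sum of $v\,(T(v/2)-T(v))$ over the values $v=2^{-j}u\ge u_0$, $j\ge0$. This sum is at most $Cu\gamma$.

For (c), note that
$$
\mathbb E[(Y_1^0)^j\mid\mathcal F]=\int f^j\hat\rho^{\,j-1}\mathbf 1\{|Y|\le u,\ \hat\rho\le C_0\}\,p .
$$
The convergence follows from Lemma 4.1(c) and dominated convergence. The tail bound follows from the same representation and $\hat\rho\le C_0$. ∎

## 5. Importance sampling with Gaussian KDE proposals

In this section $K$ is the standard Gaussian density.

### 5.1. Exact asymptotics for i.i.d. input

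Let $G$ be standard normal. Let $S$ be an independent $1$-stable variable with
$$
\log\mathbb E[e^{i\xi S}]=\int\big(e^{i\xi y}-1-i\xi y\mathbf 1\{|y|\le1\}\big)\,\Pi(\mathrm dy),\qquad \Pi(\mathrm dy)=\frac{1+\beta\operatorname{sgn}y}{2y^2}\,\mathrm dy .
$$
This is a Landau law for $\beta=1$ and a Cauchy law for $\beta=0$.

**Theorem 5.1 (Mean absolute error and limit law).** *Suppose that Assumptions 3.1 and 3.2 hold and that the $Z_k$ are i.i.d. with law $P$.*

*(a) The mean absolute error satisfies*
$$
\mathbb E|\mathcal I_n(f)-\mathcal I(f)|=\mathbb E\Big|\frac{\sigma G}{\sqrt n}-\beta M\Big|+M+o\big(n^{-1/2}+M\big).
$$

*(b) Suppose that $\sqrt n\,\gamma\to\theta\in[0,\infty]$. There are deterministic numbers $b=(\beta+o(1))M$ such that*
$$
\begin{aligned}
\sqrt n\,\big(\mathcal I_n(f)-\mathcal I(f)+b\big)&\Rightarrow\sigma G+\theta S&&\text{if }\theta<\infty,\\
\gamma^{-1}\big(\mathcal I_n(f)-\mathcal I(f)+b\big)&\Rightarrow S&&\text{if }\theta=\infty .
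\end{aligned}
$$

**Proof.** For (a), put $\Delta=n^{-1/2}+M$ and $u=n\Delta$, so that $\log u\sim\log u_*$. Write $\mathcal I_n(f)-\mathcal I(f)=D+R$, where
$$
R=\frac1n\sum_iY_i\mathbf 1\{|Y_i|>u\},\qquad D=D_0+D_1-\hat T_+(u)+\hat T_-(u),
$$
and $D_j=n^{-1}\sum_i(Y_i^j-\mathbb E[Y_i^j\mid\mathcal F])$.

By Lemma 4.4(c) and Lindeberg's theorem, applied conditionally on $\mathcal F$, the sequence $\sqrt nD_0$ is bounded in $L^2$ and converges in law to $\sigma G$. It therefore converges in the $1$-Wasserstein distance. Lemma 4.4(b) gives
$$
\mathbb E[D_1^2]\le o(1/n)+C\Delta\gamma=o(\Delta^2).
$$
Together with Proposition 4.3(a), this yields $D=D_0-\beta M+o(\Delta)$ in $L^1$. Hence $D/\Delta$ is uniformly integrable, and
$$
\mathbb E|D|=\mathbb E|\sigma n^{-1/2}G-\beta M|+o(\Delta).
$$

Let $\pi=\mathbb P(|Y_1|>u\mid\mathcal F)$. By Lemma 4.4(a), $\mathbb P(R\ne0)\le\mathbb E[n\pi]\le C\gamma/M\to0$. Since
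$$
\big||D+R|-|D|-|R|\big|\le2|D|\mathbf 1\{R\ne0\},
$$
we obtain $\mathbb E|D+R|=\mathbb E|D|+\mathbb E|R|+o(\Delta)$. Restricting to the event that exactly one $|Y_i|$ exceeds $u$ gives the lower bound in
$$
\hat T(u)(1-\pi)^{n-1}\le\mathbb E[|R|\mid\mathcal F]\le\hat T(u).
$$
Now $\hat T(u)/M\to1$ in $L^1$ and $n\pi\to0$ in probability, so $\mathbb E|R|\sim M$. This proves (a), and it also shows that
$$
\mathcal I_n(f)-\mathcal I(f)=D_0-\beta M+o_{\mathbb P}(\Delta).\tag{5.1}
$$

For (b), we use the classical limit theorem for triangular arrays (Gnedenko and Kolmogorov, 1954, §25) in the following form. Let $\xi_1,\dots,\xi_n$ be i.i.d. within each row, and suppose that, for all $y>0$,
$$
n\,\mathbb P(\pm\xi_1>y)\to\frac{w\beta_\pm}y,\qquad n\operatorname{Var}\big[\xi_1\mathbf 1\{|\xi_1|\le1\}\big]\to s^2+w,\tag{5.2}
$$
where $w\in\{0,1\}$. Then $\sum_i(\xi_i-\mathbb E[\xi_i\mathbf 1\{|\xi_i|\le1\}])\Rightarrow sG+wS$.

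Set $(v,w,s)=(\sqrt n,0,\sigma)$ if $\theta=0$, and $(v,w,s)=(n\gamma,1,\sigma/\theta)$ otherwise. In both cases $\log v\sim\log u_*$, the ratio $n/v^2$ is bounded, $n\gamma/v\to w$, and $n\sigma^2/v^2\to s^2$. We verify (5.2) in probability for the conditional law of $\xi_i=Y_i/v$ given $\mathcal F$.

By Proposition 4.3(b), for $0<y<y'$,
$$
n\,\mathbb E\big[|\xi_1|\mathbf 1\{y<\pm\xi_1\le y'\}\mid\mathcal F\big]=\frac nv\big(\hat T_\pm(yv)-\hat T_\pm(y'v)\big)\to w\beta_\pm\log\frac{y'}y .
$$
Hence $n\,\mathbb P(\xi_1\in\cdot\mid\mathcal F)\to w\Pi$ vaguely on $\mathbb R\setminus\{0\}$, in probability. Lemma 4.4(a) gives $\limsup n\,\mathbb P(|\xi_1|>y')\le C/y'$, and the first condition in (5.2) follows.

By Lemma 4.4(b,c) with $u=\delta v$,
$$
\limsup_N\ \mathbb E\Big|n\,\mathbb E\big[\xi_1^2\mathbf 1\{|\xi_1|\le\delta\}\mid\mathcal F\big]-\frac n{v^2}\mathbb E_P[f^2]\Big|\le C\delta .
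$$
The range $\delta<|\xi_1|\le1$ contributes $w(1-\delta)$ in the limit. Moreover,
$$
\mathbb E\big[Y_1\mathbf 1\{|Y_1|\le v\}\mid\mathcal F\big]=\mathcal I(f)-\hat T_+(v)+\hat T_-(v)\to\mathcal I(f).
$$
Letting $\delta\to0$ gives the second condition.

Every subsequence has a further subsequence along which (5.2) holds almost surely. It follows that
$$
\frac nv\big(\mathcal I_n(f)-\mathcal I(f)+\hat T_+(v)-\hat T_-(v)\big)\Rightarrow sG+wS .
$$
By Proposition 4.3(a,c), the random centering may be replaced by $b=T_+(v)-T_-(v)=(\beta+o(1))M$. ∎

### 5.2. Consequences for confidence intervals

The usual interval is $\mathcal I_n(f)\pm z\hat\sigma/\sqrt n$, where $z>0$ is fixed and $\hat\sigma^2=n^{-1}\sum_i(Y_i-\mathcal I_n(f))^2$.

**Corollary 5.2 (Critical sample size and coverage).** *Under the assumptions of Theorem 5.1:*

*(a) If $\sigma>0$, the mean absolute error is asymptotic to that of direct sampling, $\sigma\sqrt{2/(\pi n)}$, if and only if $n/n_c\to0$.*

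*(b) If $n=o(n_cL^2)$, then $\hat\sigma^2\to\sigma^2$ in probability.*

*(c) If $\sigma>0$ and $\sqrt nM\to m<\infty$, then $\sqrt n\,(\mathcal I_n(f)-\mathcal I(f))/\hat\sigma\Rightarrow G-\beta m/\sigma$.*

*(d) If $n/n_c\to\infty$, then $(\mathcal I_n(f)-\mathcal I(f))/M\to-\beta$ in probability. If also $\beta\ne0$, the coverage of the usual interval tends to zero.*

**Proof.** Part (a) follows from Theorem 5.1(a), because $\mathbb E|\sigma G-x|\ge\mathbb E|\sigma G|$ for every $x$.

For (b), we have $\sqrt n\gamma\to0$. Apply Lemma 4.4 with $u=\sqrt n$. With probability tending to one, no $|Y_i|$ exceeds $u$. The average of the $(Y_i^1)^2$ tends to zero in $L^1$. The average of the $(Y_i^0)^2$ tends to $\mathbb E_P[f^2]$, by the weak law for uniformly integrable arrays. Since $\mathcal I_n(f)\to\mathcal I(f)$, the claim follows.

Part (c) follows from (b) and (5.1), and the first claim in (d) follows from (5.1).

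For the coverage, apply Lemma 4.4 with $u=\kappa(\sqrt n+n\gamma)$, where $\kappa$ is a large constant. Some $|Y_i|$ exceeds $u$ with probability at most $C/\kappa$, and the truncated second moment is at most $C\kappa(1+n\gamma^2)$. Thus
$$
\hat\sigma/\sqrt n=\mathcal O_{\mathbb P}(n^{-1/2}+\gamma)=o_{\mathbb P}(M).\qquad ∎
$$

**Table 5.1.** The three regimes for $\beta=1$ and $\sigma>0$. Here $b\sim M$ and $\gamma\asymp M/L$.

| Regime | Approximate law of the error | Mean absolute error | Limiting coverage |
|---|---|---|---|
| $n\ll n_c$ | $\sigma G/\sqrt n$ | $\sigma\sqrt{2/(\pi n)}$ | nominal |
| $n_c\ll n\ll n_cL^2$ | $-b+\sigma G/\sqrt n$ | $2M$ | $0$ |
| $n\gg n_cL^2$ | $-b+\gamma S$ | $2M$ | $0$ |

**Remark 5.3 (Diagnostics and self-normalization).** In the middle regime, independent repetitions of the whole pipeline, each with a new auxiliary sample, agree with each other within the reported standard errors. Their common center is nevertheless wrong. Unbiasedness is restored by runs of vanishing probability, which carry half of the mean absolute error.

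The effective sample size gives no warning either. If $f\equiv1$ satisfies Assumption 3.2, then part (b) shows that $(\sum_i\hat\rho(X_i))^2/\sum_i\hat\rho(X_i)^2\sim n$ in probability throughout the corresponding range of $n$.

Nor does self-normalization remove the effect. The error of the self-normalized estimator is $\mathcal I_n(f-\mathcal I(f))/\mathcal I_n(1)$. By (5.3) below and Lemma 4.1(c), $\mathcal I_n(1)=1+\mathcal O_{\mathbb P}(N^{-c})$. Theorem 5.1(b) therefore carries over whenever $f-\mathcal I(f)$ satisfies Assumption 3.2, with the parameters of that function.

### 5.3. Markov chain input

**Theorem 5.4 (Error for dependent auxiliary samples).** *Suppose that Assumptions 3.1 and 3.2 hold and that $\sigma>0$.*

*(a) Under Assumption 3.3, $\mathbb E|\mathcal I_n(f)-\mathcal I(f)|\asymp n^{-1/2}+M$.*

*(b) Let $(Z_k)$ be a possibly non-stationary Markov chain with transition kernel $\mathsf T$. Suppose that $\sup_k\mathbb E\|\mathsf T^m(Z_k,\cdot)-P\|_{\rm TV}\le C\varrho^m$ for all $m$ and some $\varrho<1$. Then*
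$$
\mathbb E|\mathcal I_n(f)-\mathcal I(f)|\le Cn^{-1/2}+\lambda^{-\alpha+o(1)}.
$$

The hypothesis of (b) holds under the drift and small set conditions of AKW, by Meyn and Tweedie (2009, Theorem 15.0.1).

**Proof.** For any $\mathcal F$-measurable region $W$, splitting the summands as in Chatterjee and Diaconis (2018) gives
$$
\mathbb E|\mathcal I_n(f)-\mathcal I(f)|\le n^{-1/2}\,\mathbb E\big[Y_1^2\mathbf 1\{X_1\in W\}\big]^{1/2}+2\,\mathbb E\big[|Y_1|\mathbf 1\{X_1\notin W\}\big].\tag{5.3}
$$

For the upper bound in (a), take $W=\{|Y|\le u_0\}$ with $u_0=N^{\alpha\epsilon/2}$. Estimate (4.1) does not use independence, so the second moment is at most $C_0\mathbb E_P[f^2]+o(1)$. Lemma 4.2(a) gives $T(u_0)\le2\mu(c\,t(u_0))+CN^{-2}\le CM$.

For the lower bound, we first show that $T(4n)\ge cM$. Define $\tau$ and $\mathcal C$ with $u=4n$, and let $x\in\mathcal C$. If the ball $B(x,h\sqrt{2C_1L})$ contains no $Z_k$, then $\hat q(x)\le h^{-d}N^{-C_1}$. For a large constant $C_1$, this forces $|Y(x)|>4n$. By a union bound and Lemma 4.1(b), the ball is occupied with probability at most $C\tau(x)$. Hence, for a small constant $\delta$,
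$$
T(4n)\ge\frac12\int_{\mathcal C\cap\{\tau\le\delta\}}|f|p\ge cM,
$$
where the last step uses Lemmas 4.1(a) and 4.2(b).

Put $V_i=Y_i-\mathcal I(f)$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $\mathcal F$, gives
$$
\mathbb E\Big|\sum_iV_i\Big|\ge c\,\mathbb E\Big[\Big(\sum_iV_i^2\Big)^{1/2}\Big]\ge c\max\Big\{\sqrt n\,\mathbb E|V_1|,\ \mathbb E\max_i|V_i|\Big\}.
$$
By Fatou's lemma, $\mathbb E|V_1|=\mathbb E\int|fp-\mathcal I(f)\hat q|$ has lower limit at least $\int|f-\mathcal I(f)|p>0$.

For the maximum, let $\pi(y)=\mathbb P(|V_1|>y\mid\mathcal F)$. Then
$$
\mathbb E\big[\max_i|V_i|\mid\mathcal F\big]\ge\frac12\int_0^\infty\min\{1,n\pi(y)\}\,\mathrm dy .
$$
If $n\pi(n)\ge1$, the integral is at least $n$. Otherwise it is at least $n\int_n^\infty\pi\ge n\hat T(4n)/2$. Since $\hat T\le\mathbb E_P|f|$, it is at least $cn\hat T(4n)$ in both cases. Taking expectations proves (a).

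For (b), choose $m\asymp L$ with $\varrho^m\le N^{-4}$. Discard the first $m$ states and split the others into $m$ subsequences of spacing $m$. By successive coupling, each subsequence is within total variation distance $CN^{-3}$ of an i.i.d. sample from $P$.

Let $p(x)\ge N^{-A}$. If every subsequence places at least a fraction $P(B(x,h))/2$ of its points in $B(x,h)$, then $\hat\rho(x)$ is bounded by a constant $C_2$. The Chernoff bound gives
$$
\mathbb P(\hat\rho(x)>C_2)\le m\big(2e^{-c\lambda p(x)/m}+CN^{-3}\big).
$$
This inequality is trivial if $p(x)<N^{-A}$. Now apply (5.3) with $W=\{\hat\rho\le C_2\}$, and note that $m\,\mu(c\lambda/m)=\lambda^{-\alpha+o(1)}$. ∎

## 6. Stabilization without a defensive density

### 6.1. Isolated auxiliary points

The importance samples do not reach the missing mass, but the auxiliary points sample it in a leave-one-out sense. Define the weighted Good–Turing statistic
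$$
\hat H_r(g)=\frac1N\sum_{k=1}^Ng(Z_k)\,\mathbf 1\{\|Z_j-Z_k\|>r\text{ for all }j\ne k\}.
$$
With $O=\bigcup_kB(Z_k,h)$, define the corrected estimator
$$
\tilde{\mathcal I}_n(f)=\frac1n\sum_{i=1}^nY_i\mathbf 1\{X_i\in O\}+\hat H_h(f).
$$

**Theorem 6.1 (Detection and correction).** *Under the assumptions of Theorem 5.1:*

*(a) For $r=h\sqrt{\log n}$, $\hat H_r(|f|)/M(\sqrt n)\to1$ in probability. In particular, $n/n_c\to0$ if and only if $\sqrt n\,\hat H_r(|f|)\to0$ in probability.*

*(b) Uniformly over all $n\ge1$,*
$$
\mathbb E\big[(\tilde{\mathcal I}_n(f)-\mathcal I(f))^2\big]\le\frac{\sigma^2+o(1)}n+N^{-1}\lambda^{-\alpha+o(1)} .
$$

The correction extends the efficient range from $n\approx\lambda^{2\alpha}$ to $n\approx N\lambda^\alpha$, which exceeds $N$ in every dimension. It needs no further evaluations of $p$.

**Proof.** Let $h\le r\le hL$ and $g\in\{f,|f|\}$. Put $\pi(x)=P(B(x,r))$ and
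$$
H_r(g)=\int g(x)p(x)\,\mathbf 1\{B(x,r)\text{ contains no }Z_k\}\,\mathrm dx .
$$
Let $\mathcal S$ be as in Lemma 4.1(d), and let $g_0=g\mathbf 1_{\mathcal S}$. By Jensen's inequality and Lemma 4.1(a,b), the second moments of $\hat H_r(g-g_0)$ and $H_r(g-g_0)$ are at most
$$
\int_{\mathbb R^d\setminus\mathcal S}f^2p\,(1-\pi)^{N-1}\le N^{-4}+Ce^{-cL^2}.
$$
We may therefore work with $g_0$.

On $\mathcal S$ we have $\pi=\omega r^dp\,(1+\mathcal O(hL^2))\le N^{-1+o(1)}$. Hence the means
$$
\mathbb E\hat H_r(g_0)=\int g_0p\,(1-\pi)^{N-1},\qquad \mathbb EH_r(g_0)=\int g_0p\,(1-\pi)^N
$$
differ by at most $N^{-1+o(1)}$. For $g=|f|$, both are asymptotic to $\mu(N\omega r^d)$, since the complement of $\mathcal S$ contributes only $\mathcal O(N^{-4})$ to that integral.

Moving one point changes $H_r(g_0)$ by at most $2\omega r^d\sup|g_0|p\le N^{-1+o(1)}$. When a point is inserted or removed, the other points whose isolation changes lie within $r$ of it and are pairwise more than $r$ apart. There are at most $3^d$ of them, so $\hat H_r(g_0)$ also changes by at most $N^{-1+o(1)}$. Neither statistic changes unless the old or the new position is within $r$ of $\mathcal S$. By Lemma 4.1(d), both variances are at most $N^{-1}\lambda^{-\alpha+o(1)}$.

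Part (a) now follows from (3.2), because $N\omega r^d=t(\sqrt n)$ for $r=h\sqrt{\log n}$.

For (b), the conditional bias of $\tilde{\mathcal I}_n(f)$ given $\mathcal F$ is $\hat H_h(f)-H_h(f)$. By the above, its second moment is at most $N^{-1}\lambda^{-\alpha+o(1)}$. The conditional variance is
$$
\frac1n\Big(\int_Of^2\hat\rho\,p-\big(\mathcal I(f)-H_h(f)\big)^2\Big).
$$
On $O$ we have $\hat\rho\le C\lambda p$. Lemma 4.1(c) therefore gives
$$
\mathbb E\big[\hat\rho(x)\mathbf 1\{x\in O,\ \hat\rho(x)>C_0\}\big]\le C\lambda p(x)e^{-c\lambda p(x)},
$$
which is bounded and tends to zero for each $x$. By dominated convergence, $\limsup\mathbb E\int_Of^2\hat\rho\,p\le\mathbb E_P[f^2]$. Finally, $H_h(f)$ is bounded and tends to zero in $L^1$. ∎

### 6.2. Student kernels

A kernel with polynomial tails gives a finite variance for every light-tailed target. One might expect this to make a defensive component unnecessary. Whether it does depends on the number of degrees of freedom.

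**Theorem 6.2 (Critical degrees of freedom).** *Suppose that Assumptions 3.1–3.3 hold, with $n$ arbitrary, and that $p(x)\le C\exp(-\|x\|^c)$. Let $K$ be a probability density with $K(x)\asymp(1+\|x\|)^{-d-\nu}$, where $\nu>0$, and put $\Xi=N^2h^{d+\nu}$. Then $\operatorname{Var}[\mathcal I_n(f)]<\infty$, and:*

*(a) if $\Xi\ge N^\eta$ for some $\eta>0$, then $n\operatorname{Var}[\mathcal I_n(f)]\to\sigma^2$;*

*(b) if $\Xi\le N^{-\eta}$ for some $\eta>0$, then $n\operatorname{Var}[\mathcal I_n(f)\mid\mathcal F]\to\infty$ in probability.*

*For $h\asymp N^{-1/(d+4)}$, case (a) is $\nu<d+8$ and case (b) is $\nu>d+8$.*

**Proof.** The tail condition gives $\|x\|\le C(1+|\log p(x)|)^C$. Hence the volume of $\{p>y\}$ is at most polylogarithmic in $1/y$. A dyadic decomposition and Lemma 4.1(a) then show that $\alpha=1$.

We have
$$
h^{-d}K\Big(\frac{x-z}h\Big)\asymp h^\nu(h+\|x-z\|)^{-d-\nu},\tag{6.1}
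$$
and $h+\|x-z\|\le(1+\|x\|)(1+\|z\|)$. The inequality between the arithmetic and harmonic means gives
$$
\frac1{\hat q(x)}\le Ch^{-\nu}(1+\|x\|)^{d+\nu}\,\frac1N\sum_k(1+\|Z_k\|)^{d+\nu}.
$$
Since $P$ has moments of all orders,
$$
\mathbb E[\hat\rho(x)^2]^{1/2}\le Ch^{-\nu}(1+|\log p(x)|)^Cp(x).\tag{6.2}
$$
In particular, $n\operatorname{Var}[\mathcal I_n(f)]=\int f^2p\,\mathbb E[\hat\rho]-\mathcal I(f)^2$ is finite.

For (a), Lemma 4.1(c) and dominated convergence reduce the claim to
$$
\int f^2p\;\mathbb E\big[\hat\rho\,\mathbf 1\{\hat\rho>C_0\}\big]\to0 .
$$
Let $y=h^{\nu/2}N^{-\delta}$, with $\delta\in(0,\eta/2)$ small. We cover $\mathbb R^d$ by three regions.

The region $\{p\le y\}$ contributes at most $h^{-\nu}y^{2+o(1)}\to0$, by (6.2) and Lemma 4.1(a).

The region $\{\lambda p\ge L^2\}$ contributes $o(1)$, by (6.2), Lemma 4.1(c) and the Cauchy–Schwarz inequality.

In the remaining region $\{y<p<L^2/\lambda\}$, put $r=(L^2/(Np(x)))^{1/d}$. Then $h<r\le L^{-2}$, because $Ny\ge N^{\eta/2-\delta}$. By (3.1), the ball $B(x,r)$ contains at least $cNp(x)r^d$ auxiliary points, outside an event of probability $2e^{-cL^2}$. That event is negligible by (6.2). On its complement, (6.1) gives $\hat\rho(x)\le C(r/h)^\nu$. Both $f^2$ and the volume of the region are at most $N^{o(1)}$, so its contribution is at most
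$$
o(1)+N^{o(1)}\max_{y\le s\le L^2/\lambda}s(\lambda s)^{-\nu/d}\le o(1)+N^{o(1)}\max\big\{\lambda^{-1},\ \Xi^{-\nu/(2d)}N^{\delta(\nu/d-1)}\big\}.
$$
This tends to zero if $\delta$ is small enough.

For (b), let $r=N^{-1/(d+\nu)}$, $y=r^\nu$ and $W=\{y/2<p\le y\}$. Then $Nyr^d=1$, and $\int_W|f|p=y^{1+o(1)}$ by Lemma 4.1(a).

For $x\in W$, the ball $B(x,r/L)$ contains an auxiliary point with probability $\mathcal O(1/L)$. We bound the expected contribution to $\hat q(x)$ of the points outside this ball by splitting at distance $L^{-2}$. By (6.1) and Lemma 4.1(b), it is at most
$$
Ch^\nu\big(y\,(r/L)^{-\nu}+L^{2(d+\nu)}\big)\le Ch^\nu L^{2(d+\nu)} .
$$
By Markov's inequality, each $x\in W$ belongs to $W'=W\cap\{\hat q\le h^\nu L^{2(d+\nu)+1}\}$ with probability $1-\mathcal O(1/L)$. Hence $\int_{W'}|f|p\ge\frac12\int_W|f|p$ with probability tending to one. On this event,
$$
\int\frac{f^2p^2}{\hat q}\ge\frac{\big(\int_{W'}|f|p\big)^2}{\int_{W'}\hat q}\ge y^2h^{-\nu}N^{-o(1)}=\Xi^{-\nu/(d+\nu)}N^{-o(1)}\to\infty .\qquad ∎
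$$

## 7. Illustration

For the targets in Table 7.1, conditions 1 and 2 of Assumption 3.2 are immediate. Condition 3 follows by passing to polar coordinates and substituting $y=p(x)$. In each case the Gaussian KDE gives an estimator with infinite variance once $h$ is small.

**Table 7.1.** Critical sample sizes for the Gaussian kernel.

| Target | Integrand | Order of $\mu(t)$ | Order of $n_c$ |
|---|---|---|---|
| Gaussian on $\mathbb R^d$ | polynomial of degree $j$ | $t^{-1}(\log t)^{(d+j)/2-1}$ | $\lambda^2L^{2-j}$ |
| Laplace on $\mathbb R$ | polynomial of degree $j$ | $t^{-1}(\log t)^j$ | $\lambda^2L^{1-2j}$ |
| $p\propto(1+\lVert x\rVert^2)^{-m/2}$, $m>d$ | indicator of a half-space | $t^{-(1-d/m)}$ | $(\lambda^2L^d)^{1-d/m}$ |

Consider a Gaussian target, a nonconstant nonnegative polynomial integrand, the classical bandwidth $h\asymp N^{-1/(d+4)}$, and $n=N$. Then $n_c=N^{8/(d+4)+o(1)}$. The usual confidence interval is asymptotically valid for $d\le3$, and its coverage tends to zero for $d\ge5$. A larger bandwidth increases $n_c$, although it makes $\hat q$ a worse density estimate.

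The experiment in Section 7 of AKW uses a Laplace target, a nonnegative quadratic integrand and $h\asymp N^{-1/5}$. Here $\beta=1$ and $n_c\asymp N^{8/5}L^{-3}$. Their scaling $n\asymp N^{2/5}$ lies in the first regime of Table 5.1, so the pure KDE is asymptotically as accurate as direct sampling. Their scaling $n\asymp N^2$ lies in the third regime. There the mean absolute error has order $N^{-4/5}L^{3/2}$, and the estimator falls below the true value with probability tending to one.

The error terms in our proofs decay only logarithmically, so the limiting constants may be inaccurate for moderate $N$. We have not determined the constants for Markov chain input, the behavior for superpolynomial $n$, or the boundary case $\nu=d+8$.

## A. Omitted Proofs

**Proof of Lemma 4.1.** For (a), we have $P(p\le y)\le e\,\mu_1(1/y)\le y^{\alpha+o(1)}$. Summing over the sets $\{2^{-i-1}y<p\le2^{-i}y\}$ gives the first claim. The second is Karamata's Tauberian theorem, since $\mu$ is the Laplace–Stieltjes transform of $y\mapsto\int_{p\le y}|f|p$.

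For (b), the function $\log(1+|\log p|)$ is globally Lipschitz. Hence $1+|\log p|\le CL$ on $B(x,1)$, and $\log p$ is $CL$-Lipschitz there.

For (c), apply (3.1) to $g=K((x-\cdot)/h)/\sup K$, for which $N\mathbb E_P[g]=\lambda\,\mathbb E[\hat q(x)]/\sup K$. Since $p$ is bounded and continuous, $\mathbb E[\hat q(x)]\to p(x)$, and the first claim follows. If $p(x)\ge N^{-A}$, then (b) gives $\mathbb E[\hat q(x)]\ge cp(x)$, and the second claim follows with $\delta=1/2$. Otherwise $\lambda p(x)\le1$, and the bound is trivial for $c\le\log2$.

For (d), by (b) the $hL$-neighborhood of $\mathcal S$ lies in $\{p\le2L^2/\lambda\}$. By (a), this set has $P$-measure at most $\lambda^{-\alpha+o(1)}$. The Efron–Stein inequality gives $\operatorname{Var}[\Phi]\le N\cdot N^{-2+o(1)}\lambda^{-\alpha+o(1)}$. ∎

**Proof of Lemma 4.2.** Part (a) is trivial if $p(x)<N^{-A}$. Otherwise $|f(x)|\le CL^\ell$, and we distinguish two cases.

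If $\lambda p(x)\ge L^2$, then $|Y(x)|>u$ implies $\hat\rho(x)>C_0$. This has probability at most $2e^{-cL^2}\le N^{-2}$.

If $\lambda p(x)<L^2$, a single auxiliary point in $B(x,h\sqrt{\log u})$ gives $\hat q(x)\ge c\,u^{-1/2}/\lambda$, and hence $|Y(x)|\le CL^{\ell+2}u^{1/2}\le u$. By (3.1) and Lemma 4.1(b), this ball is empty with probability at most $2e^{-c\tau(x)}$.

For (b), write $t=t(u)$. The sets $\{\tau<L^{-a}\}$, $\{\tau>L^{1/4}\}$ and $\{|f|<L^{-a}\}$ contribute, respectively, at most
$$
e\,\mu(tL^a)\le CL^{-a\alpha/2}M,\qquad e^{-c'L^{1/4}/2}\mu(c't/2),\qquad L^{-a}\mu_1(c't)\le CL^{\ell-a}M .
$$
The first estimate uses Potter's bounds. All three terms are $o(M/L)$. ∎

**Proof of Proposition 4.3.** Take $\tau$ and $\mathcal C$ from Lemma 4.2, and note that $\mathcal C\subset\mathcal S$. Let $\tilde q(x)$ be $\hat q(x)$ with the terms $\|x-Z_k\|>hL$ omitted. On $\mathcal C$, put $\tilde Y=|f|p/\tilde q\in(0,\infty]$. Define
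$$
\tilde T_\pm(s)=\int_{\mathcal C}f_\pm\,p\,\mathbf 1\{\tilde Y>su\}.
$$
All estimates below are uniform in $x\in\mathcal C$ and $s\in[1,2\kappa]$.

*Step 1 (A large weight amounts to an empty ball).* Fix $x\in\mathcal C$, write $\tau=\tau(x)$, and put
$$
U_k=\frac{\|x-Z_k\|^2}{2h^2},\qquad \Lambda(z)=\tau\Big(\frac z{\log u}\Big)^{d/2}.
$$
By Lemma 4.1(b), $U_k$ has density $N^{-1}\Lambda'(z)(1+\mathcal O(hL^2))$ on $(0,L^2/2]$. Set
$$
y_s=\log(su)-\log\big((2\pi)^{d/2}\lambda|f(x)|p(x)\big),\qquad e_k=e^{y_s-U_k}\mathbf 1\{U_k\le L^2/2\}.
$$
The definition of $\mathcal C$ gives $y_s=\log u+\mathcal O(\log L)$. Moreover, $\tilde Y(x)>su$ holds exactly when $\sum_ke_k<1$. This requires the event $E=\{\min_kU_k>y_s\}$, whose probability is
$$
\mathbb P(E)=e^{-\Lambda(y_s)}\big(1+\mathcal O(N^{-\epsilon/2})\big).
$$

Let $\vartheta=\tau/L\in[L^{-a-1},L^{-3/4}]$. For $z\ge y_s$, we have $\Lambda'(z)\le C\vartheta(1+z-y_s)^d$. Conditionally on $E$, the $e_k$ are therefore i.i.d. and satisfy, for $0<\zeta\le1/2$,
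$$
N\,\mathbb E[e_1\mid E]\le C\vartheta,\qquad N\,\mathbb P(e_1>1-\zeta\mid E)\le C\zeta\vartheta .
$$
If $\sum_ke_k\ge1$ and $\max_ke_k\le1-\zeta$, then $\sum_{j\ne k}e_je_k\ge\zeta$. Taking $\zeta=\vartheta^{1/2}$, Markov's inequality gives
$$
\mathbb P\Big(\sum_ke_k\ge1\ \Big|\ E\Big)\le C\zeta\vartheta+\frac{C\vartheta^2}\zeta=o(\vartheta).
$$
Since also $N^{-\epsilon/2}=o(\vartheta)$, we conclude that
$$
\mathbb P(\tilde Y(x)>su)=e^{-\Lambda(y_s)}\big(1+o(\tau/L)\big).
$$
Because $\tau\le L^{1/4}$,
$$
\Lambda(y_s)=\tau+o(1),\qquad \Lambda(y_s)-\Lambda(y_1)=(1+o(1))\frac{d\,\tau\log s}{2\log u}=o(1).
$$
It follows that
$$
\mathbb P(\tilde Y(x)>u)\sim e^{-\tau},\qquad \mathbb P(u<\tilde Y(x)\le su)=\frac{d\,\tau e^{-\tau}}{2\log u}\big(\log s+o(1)\big).\tag{A.1}
$$

*Step 2 (Integration).* Write $t=t(u)$. The convex functions $z\mapsto\mu_{f_\pm}(zt)/\mu(t)$ converge pointwise to $\beta_\pm z^{-\alpha}$. Their derivatives at $z=1$ therefore converge as well. Thus
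$$
\int f_\pm p\,e^{-\tau}=(\beta_\pm+o(1))M(u),\qquad \int f_\pm p\,\tau e^{-\tau}=(\alpha\beta_\pm+o(1))M(u).
$$
By Lemma 4.2(b), the same holds for the integrals over $\mathcal C$. Integrating (A.1) gives
$$
\mathbb E\tilde T_\pm(1)=(\beta_\pm+o(1))M(u),\qquad \mathbb E\big[\tilde T_\pm(1)-\tilde T_\pm(s)\big]=(\beta_\pm\log s+o(1))\gamma(u).\tag{A.2}
$$

*Step 3 (Concentration).* Moving one auxiliary point changes $\tilde T_\pm(s)$ by at most
$$
2\omega(hL)^d\sup_{\mathcal C}|f|p\le N^{-1+o(1)}.
$$
It causes no change unless the old or the new position is within $hL$ of $\mathcal C$. Lemma 4.1(d) and (3.2) give $\operatorname{Var}[\tilde T_\pm(s)]=o(\gamma^2)$.

*Step 4 (Removing the truncations).* We have $0\le\hat q-\tilde q\le h^{-d}e^{-L^2/2}$, whereas $|f|p/(su)\ge N^{-C}$ on $\mathcal C$. Hence, on $\mathcal C$ and for $s\in[1,\kappa]$,
$$
\{\tilde Y>(1+1/N)su\}\subset\{|Y|>su\}\subset\{\tilde Y>su\}.
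$$
By the uniformity in (A.2), $\mathbb E[\tilde T_\pm(s)-\tilde T_\pm((1+1/N)s)]=o(\gamma)$. By Lemma 4.2 and (3.2), the part of $\hat T_\pm(su)$ outside $\mathcal C$ has mean $o(\gamma)$. Therefore
$$
\mathbb E\big|\hat T_\pm(su)-\tilde T_\pm(s)\big|=o(\gamma).
$$
Together with (A.2) and Step 3, this proves all three claims. ∎
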